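\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Cl}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Simultaneous Approximation Ratio for Every Set of Centrum Objectives in Voting and Single-Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One facility is to be chosen from a finite set of locations to serve $n$ clients in a metric space with known distances. Equivalently, one candidate is to be chosen for $n$ voters. The $k$-\emph{centrum} cost of a location is the sum of its $k$ largest client distances. Han, Jerrett and Anshelevich showed that any $q$ such objectives can be approximated simultaneously within a factor $\beta_q<3$, where $(\beta_q-2)^{q-1}\beta_q=1$. They found the exact factor for each pair of objectives, and asked whether $\beta_q$ is tight for $q>3$. We determine the exact worst-case factor for \emph{every} set of centrum objectives and every number of clients. It is always strictly below $\beta_q$, and its supremum over sets of size $q$ equals $\beta_q$, which answers their question. For all $n$ objectives at once, the factor is $3-(\ln 3+o(1))\ln\ln n/\ln n$. We also extend the bound $\beta_q$ to any $q$ monotone symmetric norms. Finally, if the location may be drawn at random and each cost is measured in expectation, the optimal factor for $q\ge2$ arbitrary centrum objectives drops to $2/(1-(1-2/q)^q)$, which is less than $2.314$ for every $q$.
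\end{abstract}

\section{Introduction}

A town that is choosing the site of a clinic will rarely agree on what makes a site good. Some residents want the average trip to be short, some want the longest trip to be short, and others care most about the tenth of the population that travels farthest. The same disagreement appears in spatial voting, where the distance between a voter and a candidate measures how much the voter dislikes that candidate. Instead of settling the disagreement, one can look for an outcome that is nearly optimal by each of these standards. How close to optimal can such an outcome be guaranteed to be? And how does the answer depend on which standards are on the table?

We study these questions for the \emph{centrum} objectives. We are given $n$ clients and a finite set $\F$ of possible facility locations in a metric space, and we must choose one location. For $A\in\F$, the cost $c_k(A)$ is the sum of the $k$ largest distances from clients to $A$, so $c_1$ is the maximum distance and $c_n$ is the total distance. Given a set $\K=\{k_1<\dots<k_q\}$, we call $A$ a \emph{simultaneous $\alpha$-approximation} for $\K$ if $c_k(A)\le\alpha\min_{B\in\F}c_k(B)$ for every $k\in\K$.

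Han, Jerrett and Anshelevich \cite{HJA} proved two main results about this problem. For two objectives $k<p$, the best possible guarantee is $f(p/k)$, where
\begin{equation}\label{eq:f}
f(x)=\begin{cases}\sqrt{x} & 1\le x\le4,\\ 1-x^{-1}+\sqrt{x^{-2}-2x^{-1}+2} & x>4.\end{cases}
\end{equation}
For $q$ objectives, there is always a simultaneous $\beta_q$-approximation, where $\beta_q$ is the root in $(2,3)$ of $(\beta-2)^{q-1}\beta=1$. The second bound depends only on the number of objectives. They showed that it is the best such bound for $q=2,3$, and left the case $q>3$ open.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, gives the exact worst-case ratio $\beta(\K)$ for every set $\K$ of at least two centrum objectives and every $n\ge k_q$. If $k_q\le4k_1$, the ratio is $\sqrt{k_q/k_1}$. Otherwise it is the solution of $\min_S P_S(\beta)=1$, where the $P_S$ are explicit polynomials indexed by subsets of $\K$. The guarantee is always met by the optimum of one of the objectives in $\K$, and it is matched exactly by an instance with at most $q$ locations. For example, suppose that we care about the maximum, the worst tenth, and the total. The bound of \cite{HJA} is $\beta_3\approx2.618$, while the exact ratio is about $2.397$ for $100$ clients and about $2.506$ for $1000$ clients.

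In Section \ref{sec:many} we draw three consequences. First, $\beta(\K)<\beta_q$ for every set of $q$ objectives, but $\beta(\K)$ can be arbitrarily close to $\beta_q$. This settles the question of \cite{HJA} for all $q$. Second, the ratio for all $n$ centrum objectives together is
\[
3-(\ln3+o(1))\frac{\ln\ln n}{\ln n},
\]
whereas the earlier bound $\beta_n$ is $3-\Theta(1/n)$. Third, the bound $\beta_q$ holds for any $q$ monotone symmetric norms of the vector of client distances.

In Section \ref{sec:random} we show that randomization goes below these limits. For any $q\ge2$ centrum objectives, there is a distribution over locations under which the expected value of each objective is within a factor $\gamma_q=2/(1-(1-2/q)^q)$ of its optimum, and $\gamma_q$ is the best bound in terms of $q$. As Table \ref{tab:values} shows, the guarantee in expectation for \emph{all} centrum objectives is better than the deterministic guarantee for two arbitrary ones.

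\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Number of objectives $q$ & $2$ & $3$ & $4$ & $q\to\infty$\\ \hline
One location, $\beta_q$ & $2.414$ & $2.618$ & $2.717$ & $3$\\ \hline
A random location, $\gamma_q$ & $2$ & $2.077$ & $2.133$ & $2.313$\\ \hline
\end{tabular}
\caption{Optimal ratios (rounded) in the worst case over sets of $q$ centrum objectives. The upper bound $\beta_q$, and its tightness for $q\le3$, are from \cite{HJA}.}
\label{tab:values}
\end{table}

\subsection{Related Work}

Centrum objectives go back to Slater \cite{Slater}. Approximating all of them at once is a standard notion of fairness, also called approximate majorization \cite{KK,GM}. For a single facility, Kumar and Kleinberg \cite{KK} obtained a factor of $4$. Goel, Hulett and Krishnaswamy \cite{GHK} showed that the ratio of a candidate for any centrum objective exceeds its ratio for the total cost by at most $2$, so the minimizer of the total cost achieves a factor of $3$. Gkatzelis, Halpern and Shah \cite{GHS} achieve $3$ using only the voters' rankings. We assume throughout that distances are known, and we do not consider incentives.

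The closest work is \cite{HJA}, whose bounds are, to our knowledge, the best previously known for this problem. We use their idea of moving from the optimum of one objective to the optimum of another objective that it approximates badly. Their analysis multiplies inequalities that each involve two locations. To get the exact ratio, we instead compare each location along the walk with many others, using a different one for each range of client ranks. Our lower bound instances generalize their examples with two and three objectives.

Other work concerns several facilities. Han and Anshelevich \cite{HA} study pairs of max and sum objectives when each client uses all of the chosen facilities. When each client uses only the nearest facility, no constant simultaneous ratio is possible in general \cite{GM}, and Chakrabarty and Swamy \cite{CS} instead approximate the best simultaneous ratio of a given instance within a constant factor.

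\section{Preliminaries and Notation}

An \emph{instance} consists of a set $\Cl$ of $n$ clients and a finite nonempty set $\F$ of locations in a metric space with distance $d$. Several clients may share a point. For each $A\in\F$, rank the clients from farthest to nearest, breaking ties arbitrarily, and let $d_r(A)$ be the distance from $A$ to its client of rank $r$. Thus $c_k(A)=\sum_{r\le k}d_r(A)$. We extend this to real $k\in(0,n]$ by $c_k(A)=\int_0^k d_{\lceil x\rceil}(A)\,dx$. A location with $c_1(A)=0$ is optimal for every objective, so we assume that all costs are positive.

For each $k$, fix a minimizer $O_k$ of $c_k$ over $\F$, and write
\[
\alpha_k(A)=\frac{c_k(A)}{c_k(O_k)},\qquad \mu_k=\frac{c_k(O_k)}{k}.
\]
A set of objectives is a set of integers $\K=\{k_1<\dots<k_q\}\subseteq[n]=\{1,\dots,n\}$ with $q\ge2$. We will use the following elementary facts.

\begin{lemma}\label{lem:basic}
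Let $A,B\in\F$.
\begin{enumerate}[(i)]
\item For real $0<k\le p\le n$, we have $c_k(A)\le c_p(A)\le\frac pk c_k(A)$. In particular, $\mu_p\le\mu_k$.
\item For every rank $r$, we have $d_r(B)\le d_r(A)+d(A,B)$.
\item For ranks with $r+r'\le n+1$, we have $d(A,B)\le d_r(A)+d_{r'}(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $d_r(A)$ is nonnegative and nonincreasing in $r$. Part (ii) holds because moving from $A$ to $B$ increases each client's distance by at most $d(A,B)$. For (iii), at most $r-1$ clients are farther than $d_r(A)$ from $A$, and at most $r'-1$ are farther than $d_{r'}(B)$ from $B$. Some client is in neither group, and we apply the triangle inequality through that client.
\end{proof}

\section{Simultaneously Approximating a Given Set of Objectives}\label{sec:exact}

We start by defining the polynomials that determine the ratio. A \emph{chain} is a set of positive integers $S=\{s_0<s_1<\dots<s_t\}$ with $t\ge1$. With $s_{-1}=0$, it divides the first $s_t$ ranks into \emph{blocks} $I_j=\{s_{j-1}+1,\dots,s_j\}$ of sizes $w_j=s_j-s_{j-1}$. For $\beta\ge2$, define
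\begin{equation}\label{eq:b}
b_0=1,\qquad b_j=\frac1{s_{j-1}}\sum_{i=0}^{j-1}(\beta^{j-i}-2)\,w_ib_i\quad(1\le j\le t+1),
\end{equation}
and
\begin{equation}\label{eq:P}
V_j=\sum_{i=0}^{j}\beta^{j-i}w_ib_i\quad(0\le j\le t),\qquad P_S(\beta)=\frac{\beta V_t}{s_t}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\K=\{k_1<\dots<k_q\}$ with $q\ge2$. If $k_q\le4k_1$, let $\beta(\K)=\sqrt{k_q/k_1}$. Otherwise, let $\beta(\K)$ be the unique $\beta\in(2,3)$ such that
\[
\min_{S\subseteq\K,\ |S|\ge2}P_S(\beta)=1.
\]
Then the following hold for every $n\ge k_q$.
\begin{enumerate}
\item In every instance with $n$ clients, one of the locations $O_k$ with $k\in\K$ is a simultaneous $\beta(\K)$-approximation for $\K$.
\item There is an instance with $n$ clients and at most $q$ locations in which every $A\in\F$ has $\alpha_k(A)\ge\beta(\K)$ for some $k\in\K$.
\end{enumerate}
\end{theorem}

The quantities above describe the worst instance. It has one location $A_j$ for each element of a chain, the distance from $A_j$ to its nearest clients is $b_j$, and $c_{s_j}(A_j)=V_j$. Equation \eqref{eq:b} makes $A_j$ worse than $A_{j-1}$ by a factor $\beta$ for objective $s_{j-1}$. The equation $P_S(\beta)=1$ closes the cycle, by making $A_0$ worse than $A_t$ by a factor $\beta$ for objective $s_t$.

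Before proving the theorem, we establish some properties of the polynomials, then the lemmas for the upper bound, and then the construction for the lower bound.

\begin{lemma}\label{lem:rec}
Let $S$ be a chain, and put $u_j=V_j/s_j$ and $x_j=s_{j-1}/s_j$. Then $u_0=1$, $b_1=\beta-2$, $P_S(\beta)=\beta u_t$, and for $1\le j\le t$,
\begin{equation}\label{eq:rec}
\begin{aligned}
u_j&=\beta x_j\,u_{j-1}+(1-x_j)\,b_j,\\
b_{j+1}&=\beta(\beta-1)x_j\,u_{j-1}+\bigl(\beta-2+(3-\beta)x_j\bigr)b_j.
\end{aligned}
\end{equation}
Moreover, $P_S$ is a polynomial that is strictly increasing on $[2,\infty)$, and
\begin{equation}\label{eq:crude}
P_S(\beta)>\beta(\beta-2)^t\qquad\text{for }2\le\beta\le3.
\end{equation}
\end{lemma}

\begin{proof}
Let $E_j=s_jb_{j+1}$. By \eqref{eq:b} and \eqref{eq:P}, $E_j=\beta V_j-2\sum_{i\le j}w_ib_i$, and therefore
\begin{equation}\label{eq:VE}
V_j=\beta V_{j-1}+w_jb_j,\qquad E_j=E_{j-1}+\beta(\beta-1)V_{j-1}+(\beta-2)w_jb_j.
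\end{equation}
Dividing by $s_j$ gives \eqref{eq:rec}. By \eqref{eq:b}, each $b_j$ is a polynomial in $\beta-2$ with nonnegative coefficients. Hence so is $P_S$, and it is strictly increasing because of its summand $\beta^{t+1}w_0/s_t$.

For $2\le\beta\le3$, the second line of \eqref{eq:rec} gives $b_j\ge(\beta-2)^j$. Since $u_{j-1}>0$, the first line gives $u_j>x_j(\beta-2)u_{j-1}+(1-x_j)b_j$. By induction, $u_j>(\beta-2)^j$ for $j\ge1$.
\end{proof}

This lemma shows that $\beta(\K)$ is well defined when $k_q>4k_1$. Indeed, $\min_SP_S$ is continuous and strictly increasing on $[2,3]$. Its value at $2$ is at most $P_{\{k_1,k_q\}}(2)=4k_1/k_q<1$, and its value at $3$ exceeds $3$.

\begin{lemma}\label{lem:mono}
Let $2<\beta<3$, and let $S$ minimize $P_S(\beta)$ among the chains contained in $\K$. Then $b_0>b_1>\dots>b_t>0$.
\end{lemma}

\begin{proof}
All $b_j$ are positive, and $b_1=\beta-2<b_0$. Suppose that $b_{j+1}\ge b_j$ for some $1\le j\le t-1$, and delete $s_j$ from $S$. The new chain goes from $s_{j-1}$ to $s_{j+1}$ with one block of size $w_j+w_{j+1}$. By \eqref{eq:VE}, its values of $V$ and $E$ at the element $s_{j+1}$ are
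\[
V_j+w_{j+1}b_j<V_{j+1}\qquad\text{and}\qquad E_j+(\beta-2)w_{j+1}b_j<E_{j+1}.
\]
After $s_{j+1}$, both chains apply the same linear maps \eqref{eq:rec}, whose coefficients are positive. So the deletion decreases $P_S(\beta)$, a contradiction.
\end{proof}

We now turn to the upper bound. The first step extracts a chain from any instance in which no optimum is a good compromise. It is a monotone version of the cycle argument of \cite{HJA}.

\begin{lemma}\label{lem:walk}
Let $\beta\ge2$, and suppose that no $O_k$ with $k\in\K$ is a simultaneous $\beta$-approximation for $\K$. Then there is a chain $S=\{s_0<\dots<s_t\}\subseteq\K$ such that, with $A_j=O_{s_j}$ and $C_j=c_{s_j}(A_j)$,
\begin{enumerate}[(a)]
\item $c_{s_{j-1}}(A_j)>\beta C_{j-1}$ for $1\le j\le t$;
\item $C_0/s_0>\beta C_t/s_t$;
\item $C_j>2C_{j-1}$ and $s_j>2s_{j-1}$ for $1\le j\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
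Start at $k=k_q$. As long as some $l\in\K$ with $l<k$ has $\alpha_l(O_k)>\beta$, move from $k$ to such an $l$. At least one move is made, because $O_{k_q}$ is not a simultaneous $\beta$-approximation. The visited values, in increasing order, form a chain with $s_t=k_q$ that satisfies (a).

The walk stops at $s_0$, so $\alpha_p(A_0)>\beta$ for some $p\in\K$ with $p>s_0$. By Lemma \ref{lem:basic}(i),
\[
C_0/s_0\ge c_p(A_0)/p>\beta\mu_p\ge\beta\mu_{s_t},
\]
which is (b). Finally, (a) gives $C_j>2C_{j-1}$, and then $C_j/s_j\le C_{j-1}/s_{j-1}$ gives $s_j>2s_{j-1}$.
\end{proof}

The next lemma is the main step. We would like to show that the average distance of $A_j$ on block $I_j$ is at least $b_j$. For $j<t$ this follows from Lemma \ref{lem:basic}(iii). For $j=t$ that argument is unavailable, since $s_t$ may equal $n$, and a few clients very close to $A_t$ may lower its cost. We show that such clients either force a compensating increase at an earlier location, or allow us to pass to a shorter chain.

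\begin{lemma}\label{lem:key}
Under the assumptions of Lemma \ref{lem:walk}, some chain $S'\subseteq\K$ has $P_{S'}(\beta)<1$.
\end{lemma}

\begin{proof}
Take the chain $S$ of Lemma \ref{lem:walk}, with its numbers $b_j\ge0$ and $V_j$. Scale the metric so that $C_0=s_0$. Then (b) becomes
\begin{equation}\label{eq:goal}
\beta C_t/s_t<1.
\end{equation}
For $0\le j\le t$, let
\[
X_j=\sum_{r\le s_{j-1}}d_r(A_j),\qquad a_j=\frac1{w_j}\sum_{r\in I_j}d_r(A_j).
\]
Thus $X_0=0$, $a_0=1$ and $C_j=X_j+w_ja_j$. Applying (a) repeatedly gives
\begin{equation}\label{eq:low}
X_j\ge\sum_{i<j}\beta^{j-i}w_ia_i,\qquad C_j\ge\sum_{i\le j}\beta^{j-i}w_ia_i.
\end{equation}
Since $\beta\ge2$, the first inequality and \eqref{eq:b} give, for $1\le j\le t$,
\begin{equation}\label{eq:step}
\text{if $a_i\ge b_i$ for all $i<j$, then}\quad X_j-2\sum_{i<j}w_ia_i\ge s_{j-1}b_j.
\end{equation}

\medskip\noindent\emph{The locations before the last.}
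Let $i<j<t$. By (c), $s_i+s_j<s_t\le n$. Also $d_{s_j}(A_j)\le a_j$, so Lemma \ref{lem:basic}(iii) gives $d(A_i,A_j)\le d_{s_i}(A_i)+a_j$. By Lemma \ref{lem:basic}(ii),
\begin{equation}\label{eq:rank}
d_r(A_j)\le d_r(A_i)+d_{s_i}(A_i)+a_j\qquad(r\in I_i).
\end{equation}
Use $d_{s_i}(A_i)\le a_i$, and sum over $r\in I_i$ and $i<j$. This gives $X_j\le2\sum_{i<j}w_ia_i+s_{j-1}a_j$. By \eqref{eq:step} and induction on $j$, and then by \eqref{eq:low},
\begin{equation}\label{eq:early}
a_j\ge b_j\quad\text{and}\quad C_j\ge V_j\qquad(0\le j<t).
\end{equation}

\medskip\noindent\emph{The last location.}
Let
\[
\lambda=\max_{0\le i<t}\bigl(d(A_i,A_t)-a_i\bigr),
\]
and let $h<t$ attain the maximum. For $i<t$ and $r\in I_i$, Lemma \ref{lem:basic}(ii) gives $d_r(A_t)\le d_r(A_i)+a_i+\lambda$. Summing gives $X_t\le2\sum_{i<t}w_ia_i+s_{t-1}\lambda$, so by \eqref{eq:step},
\begin{equation}\label{eq:lambda}
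\lambda\ge b_t\ge0.
\end{equation}

Let $T$ be the set of clients whose rank for $A_t$ lies in $I_t$. Let $U$ be the set of clients whose rank for $A_h$ is at most $s_{h-1}$, which is empty if $h=0$. By (c), $w_t>s_{t-1}\ge s_h$, so $|T\setminus U|\ge w_h$. The $w_h$ clients outside $U$ that are farthest from $A_h$ have average distance $a_h$ from it. Hence the average distance from $T\setminus U$ to $A_h$ is at most $a_h$. By the triangle inequality, the average distance from $T\setminus U$ to $A_t$ is at least $d(A_h,A_t)-a_h=\lambda$. To account for the clients in $U$, define
\[
\eta_v=\max\{0,\lambda-d(v,A_t)\},\qquad H=\sum_{v\in U}\eta_v.
\]
Each $v\in T\cap U$ has $d(v,A_t)\ge\lambda-\eta_v$, and so
\begin{equation}\label{eq:deficit}
w_ta_t\ge w_t\lambda-H,\qquad 0\le H\le s_{h-1}\lambda.
\end{equation}

\medskip\noindent\emph{Case 1: $\lambda\le a_i$ for all $i<h$.}
We show that $C_t\ge V_t$, so that $P_S(\beta)<1$ by \eqref{eq:goal}. If $h=0$, then $H=0$ and $a_t\ge b_t$, and the claim follows from \eqref{eq:low} and \eqref{eq:early}.

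Suppose that $h\ge1$. Let $v\in U$ have rank $r\in I_i$ for $A_h$, where $i<h$. We claim that
\begin{equation}\label{eq:gain}
d(v,A_h)\le d_r(A_i)+a_i+a_h-\eta_v/2.
\end{equation}
If $\eta_v=0$, this follows from \eqref{eq:rank}. Otherwise $d(v,A_t)=\lambda-\eta_v$, and
\[
d(v,A_h)\le d(v,A_t)+d(A_t,A_h)=2\lambda+a_h-\eta_v\le2a_i+a_h-\eta_v.
\]
On the other hand, $d_{s_i}(A_i)\le d_r(A_i)$, so \eqref{eq:rank} gives $d(v,A_h)\le2d_r(A_i)+a_h$. The average of these two bounds is \eqref{eq:gain}.

Summing \eqref{eq:gain} over $U$ gives $X_h\le2\sum_{i<h}w_ia_i+s_{h-1}a_h-H/2$. By \eqref{eq:step}, it follows that $a_h\ge b_h+H/(2s_{h-1})$. In \eqref{eq:low}, use this bound for $i=h$, use \eqref{eq:lambda} and \eqref{eq:deficit} for $i=t$, and use \eqref{eq:early} for all other $i$. We obtain
\[
C_t\ge V_t+\frac{\beta^{t-h}w_h}{2s_{h-1}}\,H-H\ge V_t,
\]
because $\beta^{t-h}\ge2$ and, by (c), $w_h>s_{h-1}$.

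\medskip\noindent\emph{Case 2: $\lambda>a_l$ for some $l<h$.}
Then $l\le h-1\le t-2$. Write $\mu=C_t/s_t$ and $M=s_t-s_{t-1}-s_{t-2}$, so that $0<M<s_t$ by (c). From (a), (c) and Lemma \ref{lem:basic}(i),
\[
X_t\ge2C_{t-1}\ge C_{t-1}+C_{t-2}+C_l\ge(s_{t-1}+s_{t-2})\mu+C_l.
\]
From \eqref{eq:deficit}, $w_ta_t\ge(w_t-s_{t-2})\lambda=M\lambda$. Adding the two inequalities and using $X_t+w_ta_t=s_t\mu$, we get $M\mu\ge M\lambda+C_l$. Multiplying by $s_t/M>1$ and using \eqref{eq:early} gives
\[
C_t\ge s_t\lambda+C_l\ge s_tb_l+V_l.
\]
If $l=0$, this contradicts \eqref{eq:goal}, since $b_0=1$. So $l\ge1$, and $S'=\{s_0,\dots,s_{l-1},s_t\}$ is a chain. It has the same numbers $b_0,\dots,b_l$ as $S$, because these depend only on $s_0,\dots,s_{l-1}$. Its last block has size $w_l+(s_t-s_l)$. Therefore
\[
P_{S'}(\beta)=\frac\beta{s_t}\bigl(V_l+(s_t-s_l)b_l\bigr)\le\frac{\beta C_t}{s_t}<1.\qedhere
\]
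\end{proof}

The following construction gives the lower bounds, both here and in Section \ref{sec:random}.

\begin{lemma}\label{lem:instance}
Let $S=\{s_0<\dots<s_t\}$ be a chain, let $n\ge s_t$, and let $z_0>\dots>z_t>0$. There is an instance with $n$ clients and $\F=\{A_0,\dots,A_t\}$ in which
\[
d_r(A_j)=\begin{cases}z_j+2z_i & r\in I_i,\ i<j,\\ z_j & r>s_{j-1}.\end{cases}
\]
\end{lemma}

\begin{proof}
Form a bipartite graph on vertices $A_0,\dots,A_t$ and $G_0,\dots,G_t$, with an edge of length $z_j$ between $A_j$ and $G_i$ whenever $j\le i$. Take its shortest-path metric. Place $w_i$ clients at $G_i$ for each $i<t$, and the other $n-s_{t-1}$ clients at $G_t$.

Every edge at $A_j$ has length $z_j$, so $d(A_j,G_i)=z_j$ for $i\ge j$. For $i<j$, a path from $A_j$ to $G_i$ has at least three edges. The first has length $z_j$. The last two meet at some $A_l$ with $l\le i$, so each has length at least $z_i$. The path $A_j,G_t,A_i,G_i$ attains these bounds, and so $d(A_j,G_i)=z_j+2z_i$. The distances $d(A_j,G_i)$ are nonincreasing in $i$, which gives the formula for $d_r(A_j)$.
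\end{proof}

We can now put these pieces together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\beta=\beta(\K)$, and suppose first that $k_q>4k_1$. No chain in $\K$ has $P_S(\beta)<1$, so the first statement follows from Lemma \ref{lem:key}. For the second, take a chain $S\subseteq\K$ with $P_S(\beta)=1$. It is a minimizing chain, so by Lemma \ref{lem:mono} we may apply Lemma \ref{lem:instance} with $z_j=b_j$. In that instance $c_{s_0}(A_0)=V_0$. For $j\ge1$, equation \eqref{eq:b} gives
\[
c_{s_{j-1}}(A_j)=s_{j-1}b_j+2\sum_{i<j}w_ib_i=\beta V_{j-1},\qquad c_{s_j}(A_j)=\beta V_{j-1}+w_jb_j=V_j.
\]
Comparing $A_j$ with $A_{j-1}$ shows that $\alpha_{s_{j-1}}(A_j)\ge\beta$ for $j\ge1$. Also $c_{s_t}(A_0)=s_t=\beta V_t$, so comparing $A_0$ with $A_t$ shows that $\alpha_{s_t}(A_0)\ge\beta$.

Now suppose that $k_q\le4k_1$, so $\beta=\sqrt{k_q/k_1}\le2$. It was observed in \cite{HJA} that $O_{2k}$ is a $2$-approximation for all objectives from $k$ to $4k$, and we use the same idea with a real index. Let $s=\sqrt{k_1k_q}$, and let $A$ minimize $c_s$ among the locations $O_k$ with $k\in\K$. For each $k\in\K$, Lemma \ref{lem:basic}(i) gives
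\[
c_k(A)\le\max\{1,k/s\}\,c_s(A)\le\max\{1,k/s\}\,c_s(O_k)\le\max\{s/k,k/s\}\,c_k(O_k)\le\beta c_k(O_k).
\]
For the lower bound we use the triangle instance of \cite{HJA}. Take points $A,B,G$ with $d(A,B)=d(A,G)=1$ and $d(B,G)=\beta$, and let $\F=\{A,B\}$. Place $k_1$ clients at $G$ and the rest at $B$. Then $c_{k_1}(B)=\beta c_{k_1}(A)$, and $c_{k_q}(A)=k_q=\beta^2k_1=\beta c_{k_q}(B)$.
\end{proof}

For a pair $k<p$, we have $P_{\{k,p\}}(\beta)=\beta(\beta-2+2k/p)$, and the theorem recovers \eqref{eq:f}. For three objectives it takes the following form.

\begin{corollary}\label{cor:three}
Let $\K=\{k_1<k_2<k_3\}$ with $k_3>4k_1$, and put $x=k_1/k_2$ and $y=k_2/k_3$. Then $\beta(\K)$ is the solution in $(2,3)$ of
\[
\beta\cdot\min\Bigl\{\beta-2+2xy,\ \ (\beta-2)^2+(4\beta-6)x+2(\beta-2)y+2(3-\beta)xy\Bigr\}=1.
\]
\end{corollary}

\begin{proof}
Among the pairs, $\{k_1,k_3\}$ has the smallest polynomial, and it gives the first term. For the full chain, \eqref{eq:rec} gives $u_1=\beta-2+2x$ and $b_2=(\beta-2)^2+(4\beta-6)x$. The second term is $u_2=\beta yu_1+(1-y)b_2$.
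\end{proof}

Either term can be the smaller one. For $\K=\{1,10,100\}$ the first term decides, and $\beta(\K)=f(100)\approx2.397$, so the middle objective costs nothing in the worst case. For $\K=\{1,100,1000\}$ the second term decides, and $\beta(\K)\approx2.506$.

\section{Simultaneously Approximating Many Objectives}\label{sec:many}

With the exact ratio in hand, we can ask how large it can be for a given number of objectives or of clients. We begin with the question left open in \cite{HJA}.

\begin{theorem}\label{thm:q}
Let $q\ge2$. Every set $\K$ with $2\le|\K|\le q$ has $\beta(\K)<\beta_q$. Moreover, $\beta(\{1,R,\dots,R^{q-1}\})\to\beta_q$ as the integer $R$ tends to infinity.
\end{theorem}

\begin{proof}
If $\max\K\le4\min\K$, then $\beta(\K)\le2<\beta_q$. Otherwise, every chain $S\subseteq\K$ has $t\le q-1$, so \eqref{eq:crude} gives $P_S(\beta_q)>\beta_q(\beta_q-2)^{q-1}=1$. Hence $\beta(\K)<\beta_q$.

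Now fix $\beta\in(2,\beta_q)$, and let $S=\{1,R,\dots,R^{q-1}\}$. Here $x_j=1/R$ for all $j\ge1$, so by \eqref{eq:rec}, $P_S(\beta)\to\beta(\beta-2)^{q-1}<1$. Thus $\beta(S)>\beta$ for all large $R$.
\end{proof}

These lower bounds use objectives that are very far apart, and $[n]$ has room for only a few of them. As a result, the ratio for all $n$ objectives approaches $3$ much more slowly than $\beta_n$ does.

\begin{theorem}\label{thm:n}
As $n\to\infty$,
\[
\beta([n])=3-(\ln3+o(1))\frac{\ln\ln n}{\ln n}.
\]
\end{theorem}

\begin{proof}
Let $n$ be large, and put $\eps=3-\beta([n])$. To bound $\eps$ from above, set
\[
R=\lceil\ln n\rceil,\qquad t=\left\lfloor\frac{\ln n}{\ln R}\right\rfloor,\qquad\delta=\frac{\ln3}{t}+\frac{13}{R}\le\frac12,\qquad\theta=1-\delta+\frac{13}{R}=1-\frac{\ln3}{t}.
\]
Consider the chain $S=\{1,R,\dots,R^t\}\subseteq[n]$ at $\beta=3-\delta$. We claim that $u_j\le\theta^j$ and $b_{j+1}\le(1-\delta)\theta^j$. This holds for $j=0$. If it holds for $j-1$, then \eqref{eq:rec} and $1-\delta\ge1/2$ give
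\begin{align*}
u_j&\le\Bigl(\frac3R+1-\delta\Bigr)\theta^{j-1}\le\theta^j,\\
b_{j+1}&\le\Bigl(\frac6R+\Bigl(1-\delta+\frac1R\Bigr)(1-\delta)\Bigr)\theta^{j-1}\le(1-\delta)\theta^j.
\end{align*}
Hence $P_S(3-\delta)\le3\theta^t\le1$, and so
\begin{equation}\label{eq:epsup}
\eps\le\delta=(\ln3+o(1))\frac{\ln\ln n}{\ln n}.
\end{equation}

To bound $\eps$ from below, now let $\beta=3-\eps$, and let $S=\{s_0<\dots<s_t\}\subseteq[n]$ be a chain with $P_S(\beta)=1$. By \eqref{eq:crude}, $(3-\eps)(1-\eps)^t<1$. Since $\eps\to0$, this gives $t\ge(\ln3-o(1))/\eps$.

By Lemma \ref{lem:mono}, $b_0>\dots>b_t>0$. For $1\le j\le t-1$, it follows that $u_{j-1}\ge\sum_{i<j}w_ib_i/s_{j-1}\ge b_j$, and then \eqref{eq:rec} gives
\[
b_j>b_{j+1}\ge(2x_j+1-\eps)\,b_j.
\]
So $x_j<\eps$ for these $j$, and $n\ge s_{t-1}\ge\eps^{-(t-1)}$. Therefore
\[
\ln n\ge(\ln3-o(1))\frac{\ln(1/\eps)}{\eps}.
\]
By \eqref{eq:epsup}, $\ln(1/\eps)\ge(1-o(1))\ln\ln n$, and the matching lower bound on $\eps$ follows.
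\end{proof}

These guarantees extend beyond centrum objectives. A norm $N$ on $\mathbb R^n$ is \emph{monotone symmetric} if it is invariant under permutations of the coordinates and $N(x)\le N(y)$ whenever $0\le x\le y$. It defines the objective $A\mapsto N\bigl((d(v,A))_{v\in\Cl}\bigr)$. We use the standard majorization principle (see, e.g., \cite{GM,CS}): if $c_k(A)\le\alpha c_k(B)$ for every $k\in[n]$, then the cost of $A$ is at most $\alpha$ times the cost of $B$ under every monotone symmetric norm. In particular, $\beta([n])$ is also the exact ratio for approximating all such norms together. A single norm may depend on all $n$ centrum objectives, but we can still bound the ratio in terms of the number of norms alone.

\begin{corollary}\label{cor:norms}
For any instance and any $q\ge2$ monotone symmetric norms, some location approximates all $q$ of them within a factor less than $\beta_q$.
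\end{corollary}

\begin{proof}
Keep one optimal location for each norm, and delete all other locations. This leaves the $q$ optimal values unchanged. In the reduced instance, choose for each location $A$ an index $k(A)\in[n]$ that maximizes $\alpha_k(A)$. At most $q$ indices are chosen. By Theorems \ref{thm:main} and \ref{thm:q}, or trivially if only one index is chosen, some location $A$ has ratio less than $\beta_q$ for all of them. One of them is $k(A)$, so $\alpha_k(A)<\beta_q$ for every $k\in[n]$ in the reduced instance. Now apply the majorization principle, with $B$ the optimum of each norm in turn.
\end{proof}

\section{Choosing a Facility Location at Random}\label{sec:random}

In the lower bound instances, different locations fail on different objectives, which suggests mixing them. Call a distribution over $\F$ a \emph{simultaneous $\alpha$-approximation in expectation} for $\K$ if a location $A$ drawn from it satisfies $\mathbb E[c_k(A)]\le\alpha\,c_k(O_k)$ for every $k\in\K$. This is a guarantee for each objective separately. It does not bound the expectation of $\max_k\alpha_k(A)$, to which the lower bound of Theorem \ref{thm:main} still applies.

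\begin{theorem}\label{thm:random}
For $q\ge2$, let
\[
\gamma_q=\frac{2}{1-(1-2/q)^q}<\frac{2}{1-e^{-2}}<2.314.
\]
For every instance and every set $\K$ of $q$ centrum objectives, some distribution over the locations $O_k$, $k\in\K$, is a simultaneous $\gamma_q$-approximation in expectation. No smaller constant works for all instances and all sets of $q$ objectives, even if the distribution may use all of $\F$.
\end{theorem}

The proof uses the minimax theorem, together with the following form of the averaging argument of \cite{GHK,HJA}. We write $\mathbf 1[\cdot]$ for an indicator.

\begin{lemma}\label{lem:pair}
For all $k,p\in[n]$, we have $\alpha_k(O_p)\le\mu_p/\mu_k+2\cdot\mathbf 1[k<p]$.
\end{lemma}

\begin{proof}
If $k\ge p$, then $c_k(O_p)/k\le\mu_p$ by Lemma \ref{lem:basic}(i). Suppose that $k<p$. Averaging the triangle inequality over all clients gives $d(O_k,O_p)\le c_n(O_k)/n+c_n(O_p)/n\le\mu_k+\mu_p$. By Lemma \ref{lem:basic}(ii), $c_k(O_p)/k\le2\mu_k+\mu_p$. In both cases, divide by $\mu_k$.
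\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
By the minimax theorem, for the upper bound it is enough to show that every probability vector $(y_1,\dots,y_q)$ satisfies
\[
\gamma:=\min_{1\le j\le q}\sum_{i=1}^q y_i\,\alpha_{k_i}(O_{k_j})\le\gamma_q.
\]
Suppose instead that $\gamma>\gamma_q\ge2$. Scale the metric so that $\sum_iy_i/\mu_{k_i}=1$. For $1\le j\le q+1$, let $g_j=\gamma-2\sum_{i<j}y_i$. These numbers are positive, with $g_1=\gamma$ and $g_{q+1}=\gamma-2$. For $j\le q$, Lemma \ref{lem:pair} gives $\gamma\le\mu_{k_j}+2\sum_{i<j}y_i$, that is, $\mu_{k_j}\ge g_j$. Using $y_j=(g_j-g_{j+1})/2$ and the inequality of arithmetic and geometric means,
\[
1=\sum_{j=1}^q\frac{y_j}{\mu_{k_j}}\le\frac12\sum_{j=1}^q\Bigl(1-\frac{g_{j+1}}{g_j}\Bigr)\le\frac q2\Bigl(1-\Bigl(1-\frac2\gamma\Bigr)^{1/q}\Bigr).
\]
Since $1-2/\gamma>1-2/\gamma_q=(1-2/q)^q$, the right side is less than $1$, a contradiction.

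For the lower bound, fix $\theta\in(0,1)$. Apply Lemma \ref{lem:instance} with $s_j=R^j$ and $z_j=\theta^j$ for $0\le j\le q-1$, and let $\K=\{s_0,\dots,s_{q-1}\}$. As $R\to\infty$ we have $w_i/s_i\to1$, so $c_{s_i}(A_j)/s_i\to\theta^j+2\theta^i\cdot\mathbf 1[i<j]$. Comparing $A_j$ with $A_i$ gives
\[
\alpha_{s_i}(A_j)\ge\theta^{j-i}+2\cdot\mathbf 1[i<j]-o(1).
\]
Give objective $s_i$ the weight $y_i=\theta^i(1-\theta)/(1-\theta^q)$. These weights sum to $1$, and every location $A_j$ satisfies
\[
\sum_{i=0}^{q-1}y_i\,\alpha_{s_i}(A_j)\ge\frac{2+\theta^j\bigl(q(1-\theta)-2\bigr)}{1-\theta^q}-o(1).
\]
For each $j$, the fraction tends to $\gamma_q$ as $\theta$ decreases to $1-2/q$. Hence, given $\gamma<\gamma_q$, we can choose $\theta$ and then $R$ so that the weighted ratio of every location exceeds $\gamma$. Under any distribution over $\F$, some objective then has expected ratio greater than $\gamma$.
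\end{proof}

The best distribution for a given instance is the solution of a linear program with one variable for each location, one for the ratio, and one constraint for each objective besides those defining a distribution. Taking $\K=[n]$, a single distribution approximates every centrum objective, and hence every nonnegative combination of them, within $2/(1-e^{-2})$ in expectation.

\section{Conclusion}

We have determined how well one location can approximate any given set of centrum objectives in a general metric space. The worst case is governed by a single chain of objectives from the set. The bound $\beta_q$ of \cite{HJA} is approached when $q$ objectives are spread far apart, but it is never attained. If guarantees in expectation are acceptable, the limiting constant $3$ falls to $2/(1-e^{-2})$.

Several questions remain. For distributions, we know the optimal ratio in terms of $q$, but not for each individual set $\K$. Our formula for $\beta(\K)$ is a minimum over exponentially many chains, and although the best location in a given instance is easy to find, it would be useful to evaluate the formula efficiently as well. Finally, our lower bounds use graph metrics, and the exact ratios on the line or in Euclidean space may be smaller.

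\end{document}
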